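# A SHORT PROOF OF FRIEZE'S LOWER BOUND FOR EUCLIDEAN CLUSTERING

Claude

*Autonomous unpublished manuscript*

Let n points be drawn independently and uniformly from a compact set of positive volume in $R^m$. Frieze gave a lower bound, valid with high probability, on the least radius for which k equal Euclidean balls cover the points. We prove his theorem by estimating in two ways the probability that a randomly guessed family of balls is a cover. The proof works for every norm, and gives an exponentially small failure probability when k/n has a limit strictly between 0 and 1. For the Euclidean norm and $m\ge2$ we also treat the case $k\to\infty$, $k/n\to0$.

## 1. Introduction

Let $D\subseteq R^m$ be compact with volume $V>0$, and let $X=\{\mathbf x^{(1)},\dots,\mathbf x^{(n)}\}$ consist of independent uniform points of D. Fix a norm, let c be the volume of its unit ball, and let $1\le k<n$. Three of the problems studied by Frieze [3] will concern us.

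**Problem 1.** Cover X by k closed balls whose common radius is as small as possible.

**Problem 2.** Do the same with balls centred at points of X.

**Problem 3.** Split X into k classes so that the largest diameter of a class is as small as possible.

We write $z_t^*$ for the optimal value of problem t. In [3] the centres in problem 1 must lie in D. We let them lie anywhere, which can only strengthen a lower bound.

The main theorem of [3], Theorem 2.1 there, is about the Euclidean norm. It says that for some constant $b=b(m)>1$, if $n\to\infty$ and $k=nd+O(1/n^3)$ with $0\le d<1$, then

$$\operatorname{Prob}\bigl(z_1^*\le(\alpha_dV/kc)^{1/m}\bigr)\le 1/\sqrt{2\pi k}+O(1/n),\qquad \alpha_d=\bigl(e^{-d}b^{-\sqrt d}\bigr)^{1/(1-d)}.\tag{1.1}$$

Since $k\ge1$, the hypothesis forces $d>0$.

In Section 2 we prove this with $b=e^{2m+2}$, for every norm, assuming only that $k/n\to d\in(0,1)$. The right-hand side improves to $e^{-dn+o(n)}$. The constant b produced by the proof in [3] is at least $\exp(2^{m+1}\sqrt m)\ge e^{2m+2}$, so nothing is lost in $\alpha_d$.

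Frieze, who follows the analysis of the k-median problem by Fisher and Hochbaum [1], first bounds the probability that a single cluster fits in some ball. This takes a geometric lemma on smallest enclosing balls, an integral recurrence for the distribution of their radius, and estimates of Wallis products. He then sums over all partitions of X and applies Stirling's formula. We need none of these steps. The only geometry in our proof is the triangle inequality and the scaling of volume.

We know of no other published proof of (1.1). Among later papers, Zemel [10] studies centre and median problems for $k=o(n/\log n)$. Mitsche and Penrose [8] use subadditivity to prove laws of large numbers for the domination and clique-covering numbers of random geometric graphs, which correspond to problems 2 and 3.

Standard tools do offer ways to shorten the original proof. The single-cluster estimate can be deduced from Schneider's inequality for higher-order difference bodies [9], or from the fact that a smallest enclosing Euclidean ball is determined by at most $m+1$ of the points. Either route rests on a theorem of convexity and leaves the sum over partitions to be done. One can also round the centres to a fine net, which must be constructed and then counted in such a way that b does not depend on D. Our argument is closest to this last one, but a single ratio of volumes takes the place of the net.

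Its ingredients have precedents. Selecting k sample points and testing the remaining $n-k$ is how Frieze treats the easier problem 2 [3, Lemma 3.1]. In learning theory this device is called sample compression [2], and it is combined with randomised side information in [7]. The use of a margin to obtain a set of solutions of large measure, which a random choice can hit, is taken from PAC-Bayesian margin bounds [4, 6]. Our observation is that after a random displacement of the selected points, the argument for problem 2 settles problem 1.

The proof of (1.1) is complete in Section 2, and the other sections are supplements. Section 3 treats $d=0$ for the Euclidean norm with $m\ge2$ and $k\to\infty$. Section 4 recovers the special constant of [3] for the maximum norm and transfers the bounds to problem 3. We do not discuss the fourth problem of [3] or its approximation algorithms.

## 2. Analysis of problem 1

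**Notation.** $B(\mathbf y,r)$ is the closed ball with centre $\mathbf y$ and radius r. Its volume is $cr^m$. Let $q(r)$ be the supremum, over all families of k balls of radius r, of the fraction of the volume of D that they cover. Clearly $q(r)\le kcr^m/V$.

**Lemma 2.1.** *Let $a,\varepsilon>0$ and $r=(1+\varepsilon)a$. Then*

$$\operatorname{Prob}(z_1^*\le a)\le\binom nk(1+1/\varepsilon)^{mk}\,q(r)^{n-k}.\tag{2.1}$$

**Proof.** We guess a cover. Independently of X, choose a uniformly random k-subset J of $\{1,\dots,n\}$ and independent uniform vectors $\mathbf u_j\in B(\mathbf 0,r)$, $j\in J$. Let E be the event that the k balls $B(\mathbf x^{(j)}+\mathbf u_j,r)$, $j\in J$, cover X.

Given J and all $\mathbf x^{(j)},\mathbf u_j$ with $j\in J$, these balls are fixed, while the other $n-k$ points are still independent and uniform in D. Hence

$$\operatorname{Prob}(E)\le q(r)^{n-k}.\tag{2.2}$$

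Now fix any X with $z_1^*\le a$. Its points can be divided into at most k classes, each contained in a ball of radius a. By splitting classes we may assume that there are exactly k, all non-empty. Let $J_0$ consist of the index of one point from each class. For $j\in J_0$ let $B(\mathbf y_j,a)$ contain the class of $\mathbf x^{(j)}$.

By the triangle inequality, E occurs whenever

$$J=J_0\quad\text{and}\quad \mathbf x^{(j)}+\mathbf u_j\in B(\mathbf y_j,\varepsilon a)\ \text{ for all }j\in J_0 .$$

The point $\mathbf x^{(j)}+\mathbf u_j$ is uniform in $B(\mathbf x^{(j)},r)$, and this ball contains $B(\mathbf y_j,\varepsilon a)$ because $\|\mathbf x^{(j)}-\mathbf y_j\|\le a$. So the point falls in the smaller ball with probability $(\varepsilon a/r)^m=(1+1/\varepsilon)^{-m}$, independently for each j. Averaging over X, we obtain

$$\operatorname{Prob}(E)\ge\operatorname{Prob}(z_1^*\le a)\binom nk^{-1}(1+1/\varepsilon)^{-mk}.$$

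Comparison with (2.2) gives (2.1). □

**Theorem 2.1.** *Let $b=e^{2m+2}$, $a>0$ and $v=ca^m/V$. For every norm and all $1\le k<n$,*

$$\operatorname{Prob}(z_1^*\le a)\le(kv)^{n-k}\,b^{\sqrt{nk}}.\tag{2.3}$$

*Consequently the probability in (1.1) is at most $e^{-k}$ if $d=k/n$, and at most $e^{-dn+o(n)}$ if $n\to\infty$ and $k/n\to d\in(0,1)$. In particular Frieze's theorem holds.*

**Proof.** Put $\varepsilon=\sqrt{k/n}$ and

$$A=(1+1/\varepsilon)^k(1+\varepsilon)^{n-k}=(1+\varepsilon)^n/\varepsilon^k .$$

The binomial theorem and the inequality $1+t\le e^t$ give

$$\binom nk\le A\le e^{k/\varepsilon+n\varepsilon}=e^{2\sqrt{nk}}.\tag{2.4}$$

As $q(r)\le(1+\varepsilon)^mkv$, the right-hand side of (2.1) is at most $A^{m+1}(kv)^{n-k}$. This proves (2.3).

The radius in (1.1) corresponds to $kv=\alpha_d$. The logarithm of the right-hand side of (2.3) is then

$$-\frac{n-k}{1-d}\bigl(d+\sqrt d\,\log b\bigr)+\sqrt{nk}\,\log b,$$

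which equals $-k$ if $k=nd$, and $-dn+o(n)$ if $k/n\to d$. □

**Remark.** We chose $\varepsilon$ to match the form of (1.1). The choice $\varepsilon=k/(n-k)$ turns the bound $A^{m+1}(kv)^{n-k}$ into

$$\operatorname{Prob}(z_1^*\le a)\le\bigl(kv/\gamma_{k/n}^{\,m+1}\bigr)^{n-k},\qquad \gamma_d=(1-d)\,d^{d/(1-d)}.$$

So when $k/n\to d\in(0,1)$, any positive constant below $\gamma_d^{m+1}$ may replace $\alpha_d$ in (1.1). Here $\gamma_d$ is exactly the constant obtained for problem 2 in [3, Theorem 3.1].

## 3. Analysis of the case d = 0

In this section the norm is Euclidean. The introduction of [3] announces that $z_1^*\ge(V/k\pi)^{1/2}$ with probability tending to 1 when $m=2$, $k\to\infty$ and $k/n\to0$. The estimates of that paper give this up to a factor $1-o(1)$, as does Theorem 2.1 with $d=k/n$. To remove the factor we use a form of the classical fact that equal balls cannot come close to tiling space.

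**Lemma 3.1.** *Let $m\ge2$ and $a=(V/kc)^{1/m}$. There is $\eta=\eta(m)>0$ such that $q(a)\le1-\eta$ whenever k is sufficiently large in terms of D.*

**Proof.** Take k balls of radius a. Each has volume $V/k$, and we may assume that each meets D. Let $0<\tau\le\frac12$ be a constant to be chosen. Select a maximal subfamily whose centres are pairwise at distance at least $2(1-\tau)a$, and let $k'$ be its size.

Enlarge the selected balls to radius $(1+\tau)a$. Each then meets at most $7^m$ others, because the centres of those it meets lie within $3a$ of its own and are at least a apart. The intersection of two enlarged balls lies in a cylinder of length $4\tau a$ and radius $2\sqrt\tau\,a$, and so has volume $O(\tau^{(m+1)/2})V/k$. Since $m\ge2$, subtracting the pairwise intersections shows that the union of the enlarged balls has volume at least

$$\bigl(1+2\tau-K\tau^{3/2}\bigr)k'V/k,$$

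where K depends only on m. Fix $\tau=\tau(m)$ with $K\sqrt\tau\le1$. The volume is then at least $(1+\tau)k'V/k$.

This union lies in the $3a$-neighbourhood of D. As D is compact, the volume of that neighbourhood tends to V when $k\to\infty$. Since $1/(1+\tau)<1-\tau/2$, it follows that $k-k'\ge\tau k/2$ for all large k, whichever balls were taken.

Return to the radius a. By maximality, each unselected ball has its centre within $2(1-\tau)a$ of the centre of a selected ball. Both contain the ball of radius $\tau a$ about the midpoint of their centres. The union of all k balls therefore has volume at most $V-(k-k')\tau^mV/k$, and we may take $\eta=\tau^{m+1}/2$. □

**Theorem 3.1.** *Let the norm be Euclidean, and let $m\ge2$ and D be fixed. If $k\to\infty$ and $k/n\to0$, then*

$$\operatorname{Prob}\bigl(z_1^*\le(V/kc)^{1/m}\bigr)\le(1-\eta+o(1))^n .$$

**Proof.** Apply Lemma 2.1 with $a=(V/kc)^{1/m}$ and $\varepsilon=\sqrt{k/n}\to0$. Enlarging k balls from radius a to radius r adds volume at most $((1+\varepsilon)^m-1)V$. Hence $q(r)\le1-\eta+o(1)$ by Lemma 3.1. By (2.4) the other factors in (2.1) have product at most $A^{m+1}=e^{o(n)}$. □

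Neither $m\ge2$ nor $k\to\infty$ can be dropped. The probability equals 1 if D is an interval in $R^1$, and also if D is a ball and $k=1$.

## 4. Analysis of the maximum norm and of problem 3

Theorem 2.1 applies to $\|\ \|_\infty$, with $c=2^m$. For this norm [3, Theorem 2.2] has a special constant, which is better than ours for small d. To recover it we keep Frieze's sum over partitions and replace his integral recurrence by the usual argument for the range of a sample. (In formula (2.9) of [3] the factor $\frac12$ appears inside the root. The proof there places it outside, as below.)

**Theorem 4.1.** *Let the norm be $\|\ \|_\infty$ and put $\beta_d=(e^{-d}d^{md})^{1/(1-d)}$. If $n\to\infty$ and $k=nd+O(1/n)$ with $0<d<1$, then*

$$\operatorname{Prob}\bigl(z_1^*\le\tfrac12(\beta_dV/k)^{1/m}\bigr)\le1/\sqrt{2\pi k}+O(1/n).$$

**Proof.** Let $v=(2a)^m/V$. If $\mathbf x^{(1)},\dots,\mathbf x^{(s)}$ lie in a ball of radius a, then for each coordinate l there is an index $i_l$ such that

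$$0\le x_l^{(i)}-x_l^{(i_l)}\le2a\quad\text{for all } i\le s,\ i\ne i_l .$$

Fix $\mathbf x^{(1)}$ and one of the $s^m$ choices of $i_1,\dots,i_m$. For each l, the map from $(x_l^{(2)},\dots,x_l^{(s)})$ to these $s-1$ differences is affine with determinant $\pm1$. The inequalities thus confine $(\mathbf x^{(2)},\dots,\mathbf x^{(s)})$ to a set of volume $(2a)^{m(s-1)}$. So s specified points of X fit in some ball of radius a with probability at most $s^mv^{s-1}$.

There are at most $k^n/k!$ partitions of $\{1,\dots,n\}$ into k non-empty classes. In each, the classes are independent and their sizes have product at most $(n/k)^k$. Using $k!\ge\sqrt{2\pi k}\,(k/e)^k$, we get

$$\operatorname{Prob}(z_1^*\le a)\le\frac{k^n}{k!}\Bigl(\frac nk\Bigr)^{mk}v^{n-k}\le\frac{(kv/\beta_{k/n})^{n-k}}{\sqrt{2\pi k}} .$$

Take $kv=\beta_d$. Since $\beta_d/\beta_{k/n}=1+O(1/n^2)$, the last numerator is $1+O(1/n)$. □

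Problem 3 now reduces to problem 1 as in [3]. Jung's theorem [5] states that a set of Euclidean diameter $\delta$ in $R^m$ lies in a ball of radius $\delta\sqrt{m/(2m+2)}$. A set of diameter $\delta$ in the maximum norm lies in a ball of radius $\delta/2$ for that norm. Thus

$$z_3^*\ge\sqrt{(2m+2)/m}\;z_1^*\quad\text{for the Euclidean norm},\qquad z_3^*\ge2z_1^*\quad\text{for the maximum norm}.$$

For these norms each theorem above therefore holds for $z_3^*$, under the same hypotheses, with the threshold multiplied by the corresponding factor. In particular Theorem 2.1 yields [3, Theorem 4.1].

## References

[1] M.L. Fisher and D.S. Hochbaum, Probabilistic analysis of the planar k-median problem, Mathematics of Operations Research 5 (1980) 27–34.

[2] S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Machine Learning 21 (1995) 269–304.

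[3] A.M. Frieze, Probabilistic analysis of some Euclidean clustering problems, Discrete Applied Mathematics 2 (1980) 295–309.

[4] R. Herbrich and T. Graepel, A PAC-Bayesian margin bound for linear classifiers: why SVMs work, Advances in Neural Information Processing Systems 13 (2000).

[5] H. Jung, Ueber die kleinste Kugel, die eine räumliche Figur einschliesst, Journal für die reine und angewandte Mathematik 123 (1901) 241–257.

[6] J. Langford and J. Shawe-Taylor, PAC-Bayes & margins, Advances in Neural Information Processing Systems 15 (2002) 439–446.

[7] F. Laviolette and M. Marchand, PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers, Journal of Machine Learning Research 8 (2007) 1461–1487.

[8] D. Mitsche and M.D. Penrose, Limit theory of combinatorial optimization for random geometric graphs, arXiv:2006.14915 (2020).

[9] R. Schneider, Eine Verallgemeinerung des Differenzenkörpers, Monatshefte für Mathematik 74 (1970) 258–272.

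[10] E. Zemel, Probabilistic analysis of geometric location problems, Annals of Operations Research 1 (1984) 215–238.
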